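# Global Convergence of Indirect Learning for Smoothly Invertible Amplifiers with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract** -- In indirect learning, a function fitted to map the output of an amplifier back to its input is used as the predistorter, so that each fit determines the samples of the next. Global convergence of this loop, up to an error floor, is proved for amplifiers with exponentially fading memory whose inverse has finitely many taps. The signal must have a conditional density bounded below. The amplifier need not be nearly linear or monotone, and no dither is added.

For least squares with polynomials of degree $M$, started without predistortion, it suffices that the model error and noise level $\varepsilon$ be polynomially small in $M$ and the captures polynomially long. With high probability, a uniform error $M^{O(1)}\varepsilon$ is then reached in $O(1+M^2/\log^2(1/\varepsilon))$ captures, although the first fit can be exponentially wrong. For models with bounded second derivatives that vanish and have a complex linear derivative at the origin, every nonzero start succeeds if $\varepsilon$ is small enough and the captures long enough. Under further stated conditions, one gradient step per capture also suffices, and the polynomial iterates for a replayed noise-free signal converge to a nearly optimal predistorter.

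## 1. Introduction

The subject of this paper is the approximation of the inverse of an unknown system from samples that are produced by the current approximation.

The main example is digital predistortion of a power amplifier. A signal $x$ passes through a predistorter $u$, the result $z=u(x)$ drives the amplifier, and the output $y$ should equal $x$. In the indirect learning architecture [2,3], a function is fitted so that it maps $y$ back to $z$, and this function becomes the next predistorter. Jiang and Wilford [1] proposed a stochastic conjugate gradient (SCG) method for the fit. Their analysis concerns a fixed sampling density. Their predistortion experiments, however, put each update into the loop at once.

The closed loop differs from ordinary least squares approximation in three ways. 1) The inverse is needed on the range of $x$, but it is observed only on the range of $y$, which is smaller when the amplifier compresses. 2) A polynomial extrapolated from the smaller range to the larger one magnifies errors exponentially in its degree [12]. 3) The resulting predistorter, however poor, generates the next samples. A small residual then says only that $u(y)\approx u(x)$, which need not mean $y\approx x$.

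The architecture is usually justified by the equality of pre-inverses and post-inverses. This is proved for $p$th-order Volterra inverses in [4] and for exact inverses in [5]. It is stressed in [6] that an approximate inverse depends on the signals to which it was fitted, so these results do not settle the matter. In control, it was noticed in [7] that indirect learning can collapse to a constant, and failure from poor starting points is studied in [8]. Convergence for linear systems with exploratory noise is proved in [9]. The guarantees in [10], for a related iteration in reinforcement learning, rely on coverage by the sampling policy. Repeated fitting under a distribution that depends on the model is analyzed in [11] when the dependence is weak enough to give a contraction. We know of no global convergence theorem for the nonlinear loop without added exploration.

This paper has two aims. The first is to prove that the loop finds the inverse from far away. A fit that is accurate up to some amplitude stays moderately accurate slightly beyond it. The amplifier is therefore driven over a slightly larger range, and the next fit restores full accuracy there. Extrapolation errors do not accumulate, and a polynomially small model error is enough. Growing a trusted region in small steps is familiar from continuation methods and safe exploration [14]. Here the unmodified algorithm does it by itself.

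The second aim is to determine what the loop can converge to. For smooth models, we show that a predistorter which post-inverts its own output accurately is close either to zero or to the true inverse. This is a quantitative relative of Cartan's theorem that the image of a smooth retraction is a submanifold [13]. It yields convergence with one gradient step per capture. For a replayed noise-free signal, we also bound the loss of indirect learning against the best predistorter in the same polynomial space.

Section 2 defines the iteration. Section 3 gives the assumptions and the main theorem. Section 4 treats smooth models and single gradient steps, and Section 5 treats the limit of the iteration. Examples are in Section 6, and all proofs are in the Appendix.

## 2. The closed-loop iteration

Fix a number of taps $Q\ge1$. For a complex sequence $x$, the window at time $t$ is $\mathbf x_t=(x_t,\dots,x_{t-Q+1})$. On $\mathbb C^Q$ we use the maximum norm $|w|$, and we put $D_r=\{w:|w|\le r\}$. For a function $v$, let $\|v\|_r$ and $\mathrm{Lip}_r(v)$ be its supremum norm and Lipschitz constant on $D_r$. We write $\|v\|$ for $\|v\|_1$.

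The signal satisfies $|x_t|\le1$. The amplifier is a causal system with input $z$ and measured output $y$. Let $\mathbf V$ be a set of functions $D_1\to\mathbb C$ that vanish at $0$.

**Problem 1.** From observations of $z$ and $y$, find $u\in\mathbf V$ such that the input $z_t=u(\mathbf x_t)$ produces $y_t\approx x_t$.

Time is divided into captures of $N$ consecutive samples. Samples with $\mathbf y_t\notin D_1$ are ignored, and the others are called retained. With sums over the retained times of capture $k$, define

$$\|v\|_{(k)}^2=\frac1N\sum_t|v(\mathbf y_t)|^2,\qquad J_k(v)=\frac1N\sum_t|z_t-v(\mathbf y_t)|^2.\tag{2.1}$$

**Algorithm IL**

At start: choose $u^0$

loop for $k=0,1,\dots$

- transmit $z_t=u^k(\mathbf x_t)$ during capture $k$
- let $u^{k+1}$ be any minimizer of $J_k$ over $\mathbf V$

end loop

For a linear space $\mathbf V$, this amounts to running conjugate gradients to termination on each capture. At the other extreme is the SCG method of [1] with one iteration and one reset per capture. Let $\{\phi_j\}$ be a basis of $\mathbf V$, and let $\|v\|_*$ be the Euclidean norm of the coefficients of $v$.

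**Algorithm IL1**

Proceed as in Algorithm IL, with the update

$$v^k=\sum_j\Big(\frac1N\sum_t\overline{\phi_j(\mathbf y_t)}\,\big(z_t-u^k(\mathbf y_t)\big)\Big)\phi_j,\qquad \alpha_k=\frac{\|v^k\|_*^2}{\|v^k\|_{(k)}^2},\qquad u^{k+1}=u^k+\alpha_kv^k.\tag{2.2}$$

If $v^k=0$, no step is taken.

Let $\mathbf P_M$ be the complex span of the products $\prod_i w_i^{a_i}\bar w_i^{b_i}|w_i|^{c_i}$ with nonnegative integer exponents and total degree between $1$ and $M$. It contains the memory polynomials of [1,3] and the Volterra models of degree $M$ with $Q$ taps.

## 3. The convergence analysis

**Assumptions**

There are a function $g$ on $D_1$ and numbers $K\ge1$, $0\le\theta<1$, $\varepsilon\ge0$ and $c_0>0$ with the following properties.

1) The function $g$ recovers the input. We have $|g(w)|\le K|w|$, and for every input $z$,

$$|z_t-g(\mathbf y_t)|\le\varepsilon/2\quad\text{whenever }\mathbf y_t\in D_1.\tag{3.1}$$

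2) The amplifier is stable and its memory fades. For every input $z$, every sequence $\xi$ with $|\xi_s|\le1$, every $t$ and every $\ell\ge1$,

$$|y_t-\xi_t|\le K\Big(\max_{t-\ell<s\le t}|z_s-g(\boldsymbol\xi_s)|+\varepsilon/2+\theta^\ell\Big).\tag{3.2}$$

3) Some $\bar u\in\mathbf V$ satisfies $\|\bar u-g\|\le\varepsilon/2$.

4) Given everything before time $t$, the sample $x_t$ has a density that is at least $c_0$ on the unit disc.

The number $\varepsilon$ accounts for approximation error and for bounded disturbances, which need not be random. By 3), inequalities (3.1) and (3.2) also hold with $\bar u$ and $\varepsilon$ in place of $g$ and $\varepsilon/2$. We use both forms. A memoryless amplifier has $\theta=0$. Section 6 gives a class of saturating amplifiers with memory that satisfy 1) and 2).

These assumptions are in force throughout. Unless stated otherwise, $C$ denotes a constant depending only on $K,\theta,Q,c_0$. The algorithms use none of these numbers.

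For $0<\delta\le1/2$, let $L$ be the least positive integer with $\theta^L\le\delta$. Put $P=L+3Q$ and $n=2P+Q$. We need one property of the signal and one of the output.

A capture is **$(q,\delta,p)$-rich** if, for every $w\in D_1$, there are at least $pN$ times $t$ such that $|\mathbf x_t-w|\le\delta$ and the $P$ samples on each side of this window lie in the capture and have modulus at most $q$.

A capture **$(d,p)$-covers $D_r$** if, for every $w\in D_r$, at least $pN$ of its times satisfy $\mathbf y_t\in D_r$ and $|\mathbf y_t-w|\le d$. For any function $e$, one of these times has $|e(\mathbf y_t)|\le\|e\|_{(k)}/\sqrt p$. Covering by capture $k$ therefore implies

$$\|e\|_r\le\|e\|_{(k)}/\sqrt p+d\,\mathrm{Lip}_r(e).\tag{3.3}$$

**Lemma 1.** Let $0<q\le1$, and put

$$p=p(q,\delta)=\frac{(c_0q^2)^{2P}(c_0\delta^2/6)^Q}{4n}.\tag{3.4}$$

Each of the following fails with probability at most $(5/\delta)^{2Q}e^{-pN/4}$.

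a) A given capture is $(q,\delta,p)$-rich.

b) If $q=1/(4K^2)$ and $\varepsilon\le\delta\le q/(6K)$, a capture transmitted with $z_t=x_t$ $(6K\delta,p)$-covers $D_q$.

**Proof.** See Appendix.

The next lemma transfers richness of the signal to the output, on any region where the predistorter is moderately accurate.

**Lemma 2.** Let capture $k$ be $(q,\delta,p)$-rich, with $\varepsilon\le\delta$. Suppose that $q\le r\le1$, that $\|u^k-\bar u\|_r\le a$, and that $d=2K(a+3\delta)\le r$. Then the capture $(d,p)$-covers $D_r$.

**Proof.** See Appendix.

Nothing is required of $u^k$ outside $D_r$. The samples produced there may be far from their targets. Those that are retained still satisfy (3.1), so they do not spoil the next fit.

**Theorem 1.** There is a constant $C$ with the following property. Let $M\ge2$, let $\mathbf V$ be a linear subspace of $\mathbf P_M$, and suppose $0<\varepsilon\le M^{-2C}$. Run Algorithm IL from $u^0(\mathbf x_t)=x_t$. Let $k\ge1$, $0<\beta<1$ and $N\ge M^C\log(2k/\beta)$. Then, with probability at least $1-\beta$,

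$$\|u^j-g\|\le M^C\varepsilon\quad\text{for all }k_0\le j\le k,\qquad k_0=\Big\lceil C\Big(1+\frac{M^2}{\log^2(1/\varepsilon)}\Big)\Big\rceil.\tag{3.5}$$

**Proof.** See Appendix.

By (3.2), the amplifier is then linearized. From the $\ell$th sample after the start of capture $k_0$ to the end of capture $k$, we have $|y_t-x_t|\le K(2M^C\varepsilon+\theta^\ell)$.

Suppose that there is no disturbance and that $g$ is $C^s$ near $D_1$. Jackson's theorem gives $\varepsilon=O(M^{-s})$ for $\mathbf V=\mathbf P_M$, so Theorem 1 applies to every large degree once $s>2C$. If $g(w)=\sum_iw_iG_i(|w_i|)$ with each $G_i$ analytic on $[0,1]$, memory polynomials give an exponentially small $\varepsilon$. In that case $k_0$ is bounded independently of the degree.

## 4. Smooth models and single gradient steps

### 4.1 Arbitrary nonzero starting points

Let $\mathbf S(B)$ be the set of continuously real-differentiable functions $v:D_1\to\mathbb C$ such that $v(0)=0$, the derivative $Dv(0)$ is complex linear, and both $v$ and $Dv$ are $B$-Lipschitz. Complex linearity at the origin is automatic for baseband models, which satisfy $v(e^{i\varphi}w)=e^{i\varphi}v(w)$.

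Fix $B\ge2$ and $0<\nu\le1$, and put

$$h=\frac1{320KB},\qquad a_0=\frac h{8K}.$$

In the next two lemmas, $\bar u,u^k,v\in\mathbf S(B)$, capture $k$ is $(\delta,\delta,p)$-rich, and

$$\varepsilon\le\delta\le(\nu/B)^C,\qquad\|v-\bar u\|_{(k)}\le\delta\sqrt p,\tag{4.1}$$

where $C$ is sufficiently large.

**Lemma 3.** If $\|u^k\|\ge\nu$, then $\|v-\bar u\|_h\le a_0$.

**Proof.** See Appendix.

**Lemma 4.** If $h\le r\le1$ and $\|u^k-\bar u\|_r\le a\le a_0$, then

$$\|v-\bar u\|_r\le3\delta+a/16,\qquad\|v-\bar u\|_{\min(1,r+h)}\le a_0.$$

**Proof.** See Appendix.

Lemma 3 says that any predistorter of appreciable size reveals the small-signal response of the amplifier. Lemma 4 carries this information to larger amplitudes.

**Theorem 2.** Let $\mathbf V$ be any subset of $\mathbf S(B)$. Let $0<\delta\le(\nu/B)^C$, $p=p(\delta,\delta)$ and $\varepsilon\le\delta\sqrt p/2$.

a) Suppose that $u^k\in\mathbf S(B)$ is transmitted in a $(\delta,\delta,p)$-rich capture and that $J_k(u^k)\le\delta^2p/4$. Then

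$$\|u^k\|<\nu\quad\text{or}\quad\|u^k-g\|\le5\delta.$$

b) Start from any $u^0\in\mathbf S(B)$ with $\|u^0\|\ge\nu$. Let each $u^{j+1}$ be any member of $\mathbf V$ with $J_j(u^{j+1})\le\varepsilon^2$, for instance a minimizer. Let $k\ge1$, $0<\beta<1$ and $N\ge Cp^{-1}\log(2k/(\delta\beta))$. Then, with probability at least $1-\beta$,

$$\|u^j-g\|\le5\delta\quad\text{for all }C(B+\log(1/\delta))\le j\le k.$$

**Proof.** See Appendix.

Part a) shows that, under these conditions, the collapse noticed in [7] is the only way in which a small residual can mislead. The set $\mathbf V$ need not be linear or finite dimensional.

### 4.2 One step per capture

Let $\mathbf V$ be a finite-dimensional complex linear space, and let $\Gamma\ge2$ be such that

$$v\in\mathbf S(\Gamma\|v\|_*)\quad\text{and}\quad\|v\|_*\le\Gamma\|v\|\qquad\text{for all }v\in\mathbf V.\tag{4.2}$$

This is a condition on the basis alone. It does not involve the covariance matrix of the outputs, which may be singular or badly conditioned.

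**Theorem 3.** Suppose that $\|u^0-\bar u\|_*\le\|\bar u\|_*-\nu$, where $0<\nu\le1$. For a sufficiently large $C$, put $W=(\Gamma/\nu)^C$ if $\theta=0$, and $W=\exp(C\log^2(\Gamma/\nu))$ otherwise. Let $k\ge1$, $0<\beta<1$, $\varepsilon\le W^{-2}$ and $N\ge W\log(2k/\beta)$. Then, with probability at least $1-\beta$, Algorithm IL1 satisfies

$$\|u^j-\bar u\|_*\le\max\{(1-1/W)^j\|u^0-\bar u\|_*,\ W\varepsilon\},\qquad0\le j\le k.$$

**Proof.** See Appendix.

The hypothesis on $u^0$ asks only that it be a better approximation of $\bar u$ than the zero function is.

## 5. The limit of the iteration

Fresh samples generally keep the iterates moving within the error floor. To identify a limit, we let every capture replay the same signal from rest, so that $x_t=z_t=y_t=0$ before the capture. Let

$$\Delta(v)=\Big(\frac1N\sum_{t=1}^N|y_t-x_t|^2\Big)^{1/2}$$

be the distortion when $v$ is the predistorter. Algorithm IL never evaluates this quantity. Define $G(y)=(g(\mathbf y_t))_{t=1}^N$, and let $\kappa$ be the Euclidean condition number of the real-linear map $DG(x)$.

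**Theorem 4.** In the setting of Theorem 1, let one random signal be replayed from rest, with $N$ as required there for $k=1$. Assume in addition that

- (3.1) and (3.2) hold without the terms $\varepsilon/2$;
- $g$ is $C^2$ on $D_1$, and $\mathrm{Lip}_1(\bar u-g)\le\varepsilon$;
- the densities in Assumption 4) are bounded above.

Put $\Lambda=N/\beta$. There is a constant $C'$, depending also on the $C^2$ norm of $g$ and the upper density bound, such that the following holds with probability at least $1-2\beta$ if $\varepsilon\le\Lambda^{-2C'}$. The iterates converge to a function $u^\infty$, their distance from it contracts by the factor $\Lambda^{C'}\varepsilon$ at every step after $k_0$, and

$$\Delta(u^\infty)\le(1+\Lambda^{C'}\varepsilon)\,\frac{\kappa+\kappa^{-1}}2\,\inf_{v\in\mathbf V}\Delta(v).\tag{5.1}$$

**Proof.** See Appendix.

The leading factor does not depend on the degree or the basis. For $\kappa=2$ it equals $5/4$, a loss of less than 2 dB.

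## 6. Examples

### 6.1 Amplifiers satisfying the assumptions

Consider

$$y_t=f\big(z_t+H(y_{t-1},\dots,y_{t-Q+1})\big).$$

Here $f$ is bounded, $f$ and $H$ are Lipschitz and vanish at $0$, and $\lambda=\mathrm{Lip}(f)\mathrm{Lip}(H)<1$. Suppose that each point of the closed unit disc has exactly one preimage under $f$, and that $f^{-1}$ is Lipschitz there. Then (3.1) holds exactly for

$$g(\mathbf y_t)=f^{-1}(y_t)-H(y_{t-1},\dots,y_{t-Q+1}).$$

Moreover,

$$|y_t-\xi_t|\le\mathrm{Lip}(f)\,|z_t-g(\boldsymbol\xi_t)|+\lambda\max_{0<i<Q}|y_{t-i}-\xi_{t-i}|.$$

Iterating this gives (3.2) with $\theta=\lambda^{1/Q}$. Strong compression, arbitrary phase rotation and saturation above the signal range are all allowed.

### 6.2 The role of the hypotheses

In the following examples, $Q=1$, $g(y)=2y$, the output saturates at modulus $2$, and $N\ge M$. Polynomial fits use $\mathbf V=\mathrm{span}\{y|y|^j:0\le j<M\}$.

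*One fit is not enough.* Let $M$ be odd, let $\varepsilon\le M^{-2}$, and let $T_M$ be the Chebyshev polynomial. Take a phase-preserving amplifier in which output amplitude $s$ requires input amplitude $2s+\frac\varepsilon2T_M(\min(5s/3,1))$. Without predistortion, all output amplitudes are below $3/5$, where this relation belongs to $\mathbf V$. The first fit reproduces it almost surely, so

$$\|u^1-g\|=\tfrac\varepsilon2T_M(5/3)\ge\varepsilon3^M/4.$$

Theorem 1 thus covers runs that pass exponentially far from the solution.

*Lipschitz models are not enough.* Let $y=z/2$ below saturation. Put $u(x)=2x$ for $|x|\le1/2$ and $u(x)=x/|x|$ otherwise. Then $u$ has zero residual on its own output, although $\|u\|=\|u-g\|=1$. Theorem 2a) therefore fails without the condition on $Dv$.

*The error must decrease with the degree.* By Jackson's theorem, there is a real polynomial $U$ of degree at most $M$ within $O(1/M)$ of $2\min(s,1-s)$ on $[0,1]$, with $U(0)=0$ and $\max|U|=1$. Put $u(y)=U(|y|)y/|y|$. For $|z|\le1$, let the amplifier return the solution of $u(y)=z$ of least modulus. For larger inputs, let $y=z/2$ up to saturation.

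That solution has modulus at most $1/2+O(1/M)$, so the assumptions hold with $\varepsilon=O(1/M)$. Yet Algorithm IL, started without predistortion, gives $u^k=u$ for all $k\ge1$ almost surely, and $\|u-g\|\ge2-O(1/M)$. Some polynomial smallness of $\varepsilon$ is therefore necessary in Theorem 1.

## 7. Conclusions

Under Assumptions 1)–4), indirect learning with sufficiently accurate polynomial or smooth models generates the samples it needs. A fit that is accurate on a range of amplitudes drives the amplifier beyond that range, and the next fit is accurate there as well.

The exponents have not been optimized. They grow with $Q$, and the capture lengths are far larger than those used in practice. Assumption 4) excludes exactly band-limited signals. We have also not treated the version of SCG in [1] that carries a conjugate direction from one capture to the next.

## Appendix

We use three classical inequalities [15]. A polynomial $f$ of degree at most $M$ with $|f|\le1$ on $[0,r]$ satisfies $|f'|\le2M^2/r$ there (Markov). It also satisfies $|f|\le T_M(1+2s)\le e^{2M\sqrt s}$ on $[0,(1+s)r]$ (Chebyshev). A trigonometric polynomial of degree at most $M$ that is bounded by $1$ has derivative bounded by $M$ (Bernstein).

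For $v\in\mathbf P_M$, these give

$$\|v\|_{(1+s)r}\le e^{2M\sqrt s}\|v\|_r,\qquad\mathrm{Lip}_r(v)\le4QM^3\|v\|_r/r.\tag{A.1}$$

The first bound follows by restricting $v$ to rays from the origin. For the second, fix all variables but one, and write that one as $\rho e^{i\varphi}$. Markov's inequality bounds $|\partial_\rho v|$ by $2M^2\|v\|_r/r$. Hence $v$ differs from its value at $\rho=0$ by at most $2M^2\rho\|v\|_r/r$. Bernstein's inequality then bounds $\rho^{-1}|\partial_\varphi v|$ by $2M^3\|v\|_r/r$. Summing over the variables gives the claim.

We also note that $J_k(\bar u)\le\varepsilon^2$ by (3.1). Any $v$ with $J_k(v)\le\varepsilon^2$, and in particular any minimizer, therefore satisfies

$$\|v-\bar u\|_{(k)}\le2\varepsilon.\tag{A.2}$$

**Proof of Lemma 1.**
Divide the capture into $\lfloor N/n\rfloor$ blocks of length $n$. We may assume $N\ge n$, since otherwise the stated bound exceeds $1$. A disc of radius $\delta/2$ centered in the unit disc meets the unit disc in area at least $\delta^2/6$.

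a) Fix $w$ in a $\delta/2$-net of $D_1$ with at most $(5/\delta)^{2Q}$ points. Call a block successful if its middle window is within $\delta/2$ of $w$ and its other samples have modulus at most $q$. Given the past, this has probability at least $4np$. The number of successes thus dominates a binomial variable with mean at least $2pN$. By Chernoff's bound, it is below $pN$ with probability at most $e^{-pN/4}$. A union bound over the net proves a).

b) Fix $w$ in a $\delta/2$-net of $D_q$, again with at most $(5/\delta)^{2Q}$ points. Suppose that the first $2P$ samples of a block have modulus at most $q$. By (3.2) with $\xi=0$ and $\ell=L$, the last $P$ of the corresponding outputs have modulus at most $K(q+2\delta)\le1/K$.

Let $\xi$ equal these $P$ outputs, followed by the entries of the window $w$, and let it vanish elsewhere. The $Q$ values $g(\boldsymbol\xi_s)$ at the end of the block are determined by the past, and they lie in the unit disc. Call the block successful if, in addition, its last $Q$ samples are within $\delta/2$ of these values. Success again has conditional probability at least $4np$.

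At the $L$ times preceding those $Q$ samples, $\boldsymbol\xi_s=\mathbf y_s$, so (3.1) gives $|z_s-g(\boldsymbol\xi_s)|\le\delta/2$. By (3.2), the final window of a successful block satisfies $|\mathbf y_t-w|\le2K\delta$. As in a), every net point has at least $pN$ successes, except with the stated probability.

Now let $w\in D_q$ be arbitrary, and put $w'=(1-3K\delta/q)w$. The successful output windows for a net point nearest to $w'$ are within $3K\delta$ of $w'$. They therefore lie in $D_q$ and within $6K\delta$ of $w$. ∎

**Proof of Lemma 2.**
For $w\in D_r$, put $w'=(1-d/(2r))w$. Then $|w'|\le r-d/2$ and $|w-w'|\le d/2$. Let $t$ be one of the $pN$ times that richness provides for $w'$.

All samples from $t-Q+1-P$ to $t$ have modulus at most $r$. Hence $|z_s-\bar u(\mathbf x_s)|\le a$ for $t-P\le s\le t$. Apply (3.2) with $\xi=x$ and $\ell=L$ at each time of the window. This gives $|\mathbf y_t-\mathbf x_t|\le K(a+2\delta)$, and so $|\mathbf y_t-w'|\le d/2$. Thus $\mathbf y_t\in D_r$ and $|\mathbf y_t-w|\le d$. ∎

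**Proof of Theorem 1.**
Put

$$q=\frac1{4K^2},\quad A=\frac{4QM^3}q,\quad\delta=\frac1{16KA},\quad p=p(q,\delta),\quad\eta=\frac{4\varepsilon}{\sqrt p}.$$

Since $q$ is a constant and $P=O(\log M)$, both $\delta$ and $p$ are at least $M^{-C_1}$ for a constant $C_1$. For large $C$, we therefore have $\varepsilon\le\delta$ and $\delta/\eta\ge\varepsilon^{-1/2}$. By Lemma 1, with probability at least $1-\beta$, captures $0,\dots,k-1$ are rich and capture $0$ $(6K\delta,p)$-covers $D_q$. We work on this event.

Suppose that capture $j$ $(8K\delta,p)$-covers $D_r$, where $q\le r\le1$. Since $8K\delta A=1/2$, inequalities (3.3) and (A.1) give

$$\|v\|_r\le2\|v\|_{(j)}/\sqrt p\qquad\text{for all }v\in\mathbf V.\tag{A.3}$$

By (A.2), it follows that $\|u^{j+1}-\bar u\|_r\le\eta$. In particular, $\|u^1-\bar u\|_q\le\eta$.

Let $s=(\log(\delta/\eta)/(2M))^2$. Assume that $\|u^j-\bar u\|_r\le\eta$, and put $r'=\min(1,(1+s)r)$. By (A.1), $\|u^j-\bar u\|_{r'}\le\delta$. Lemma 2 with $a=\delta$ shows that capture $j$ $(8K\delta,p)$-covers $D_{r'}$. Consequently, $\|u^{j+1}-\bar u\|_{r'}\le\eta$.

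By induction, $\|u^j-\bar u\|_r\le\eta$ for $r=\min(1,q(1+s)^{j-1})$. This radius equals $1$ once $j\ge1+(1+1/s)\log(1/q)$. Since $s\ge\log^2(1/\varepsilon)/(16M^2)$ and $\eta+\varepsilon/2\le M^C\varepsilon$, this proves (3.5). ∎

**Proof of Lemma 3.**
We first record an inequality for convolutions. Let $E$ be a filter with $Q$ taps, and let $f$ be supported on at most $n-Q+1$ consecutive times. Then

$$\|E\|_{\ell^1}\|f\|_{\ell^\infty}\le(2n)^{Q-1}\|E*f\|_{\ell^\infty}.\tag{A.4}$$

To see this, factor the polynomial of $E$ as $c\prod_{i=1}^{Q-1}(a_i+b_i\zeta)$, with $\max(|a_i|,|b_i|)=1$. Then $\|E\|_{\ell^1}\le2^{Q-1}|c|$. If $f'_t=af_t+bf_{t-1}$ with $|b|\le|a|=1$, then $|f_t|\le|f'_t|+|f_{t-1}|$, and so $\|f\|_{\ell^\infty}\le n\|f'\|_{\ell^\infty}$. If $|b|=1$, the same follows by summing from the other end. Applying this to each factor proves (A.4).

Put $e=v-\bar u$ and $\sigma=\sqrt\delta$. By (4.1), we may assume $\sigma\le\nu$, $2K\sigma\le1$ and $9KB^2\delta<\sigma$. The complex linear map $De(0)$ is a filter $E$, its operator norm is $\|E\|_{\ell^1}\le2B$, and

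$$|e(w)-De(0)w|\le B|w|^2.\tag{A.5}$$

*Choice of a pulse.* Take $w\in D_1$ with $|u^k(w)|\ge\nu$. Let $\pi$ be the sequence whose window at time $0$ is $\lambda w$ and which vanishes elsewhere. By continuity, we can choose $\lambda\in[0,1]$ so that $\max_t|u^k(\boldsymbol\pi_t)|=\sigma$. The values $u^k(\boldsymbol\pi_t)$ vanish unless $|t|\le Q-1$.

By richness, at least $pN$ blocks of length $n$ match a shift of this pulse to within $\delta$. Each time belongs to at most $n$ of these blocks. By (4.1), one block therefore has $\sum|e(\mathbf y_t)|^2\le n\delta^2$, where the sum is over its retained times. Shift time so that the pulse window of this block is at $0$. Then

$$|z_t-u^k(\boldsymbol\pi_t)|\le B\delta\qquad\text{for }|t|\le P.$$

*The response to the pulse.* Let $I=[-Q+1,\,Q+L-2]$. For $-3Q\le t\le P$, inequality (3.2) with $\xi=0$ and $\ell=L$ gives

$$|y_t|\le2K\sigma,\qquad\text{and}\qquad|y_t|\le3KB\delta\ \text{ if }t\notin I.$$

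Let $f$ equal $y$ on $I$ and vanish elsewhere. Then $E*f$ is supported on $[-Q+1,\,2Q+L-3]$, and all these times are retained. By (A.5),

$$\|E*f\|_{\ell^\infty}\le\sqrt n\,\delta+B(2K\sigma)^2+2B\cdot3KB\delta\le11nK^2B^2\delta.$$

At a time with $|u^k(\boldsymbol\pi_t)|=\sigma$, inequality (3.1) gives

$$B|\mathbf y_t|\ge|\bar u(\mathbf y_t)|\ge\sigma-B\delta-\varepsilon\ge\sigma/3.$$

Since $\sigma/(3B)>3KB\delta$, the largest entry of this window has its time in $I$. Thus $\|f\|_{\ell^\infty}\ge\sigma/(3B)$.

Now (A.4) yields $\|E\|_{\ell^1}\le33(2n)^QK^2B^3\sqrt\delta$. Because $n=O(\log(1/\delta))$, this is at most $1/(16K)$ when $C$ is large. By (A.5), $\|e\|_h\le h/(16K)+Bh^2\le a_0$. ∎

**Proof of Lemma 4.**
Put $e=v-\bar u$ and $r'=\min(1,r+h)$. The derivative $De$ is $2B$-Lipschitz. A central difference with step $h$ bounds its norm by $\|e\|_r/h+Bh$ on $D_{r-h}$. Every point of $D_{r'}$ is within $2h$ of that set, so

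$$\mathrm{Lip}_{r'}(e)\le\frac{\|e\|_r}h+5Bh=\frac{\|e\|_r}h+\frac1{64K}.\tag{A.6}$$

We may assume $\delta\le a_0/16$. Then $d=2K(a+3\delta)\le h/2$, and Lemma 2 applies. By (3.3) and (A.6),

$$\|e\|_r\le\delta+\tfrac12\|e\|_r+(a+3\delta)/32.$$

Hence $\|e\|_r\le3\delta+a/16\le a_0/4$. Using (A.6) again, we obtain $\|e\|_{r'}\le2\|e\|_r+h/(64K)\le a_0$. ∎

**Proof of Theorem 2.**
a) We have $\|u^k-\bar u\|_{(k)}\le\delta\sqrt p$, so Lemmas 3 and 4 can be used with $v=u^k$. If $\|u^k\|\ge\nu$, Lemma 3 gives $\|u^k-\bar u\|_h\le a_0$. Repeated use of Lemma 4, always on the same capture, extends this bound to $D_1$. The first inequality of Lemma 4 with $a=\|u^k-\bar u\|$ then gives $a\le4\delta$. Assumption 3) completes the proof of a).

b) By Lemma 1, all the captures are rich with probability at least $1-\beta$. By (A.2), condition (4.1) holds on capture $j$ for $v=u^{j+1}$. Lemma 3 gives $\|u^1-\bar u\|_h\le a_0$. Lemma 4 then gives $\|u^j-\bar u\|_{\min(1,jh)}\le a_0$. For $j\ge1/h$, it also gives

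$$\|u^{j+1}-\bar u\|\le3\delta+\|u^j-\bar u\|/16.$$

After $O(\log(1/\delta))$ further captures, this error stays below $4\delta$. ∎

**Proof of Theorem 3.**
Consider the ball $\|u-\bar u\|_*\le\|\bar u\|_*-\nu/2$, whose radius is at least $\nu/2$. We have $\|\bar u\|_*\le2K\Gamma$. By (4.2), each member of the ball lies in $\mathbf S(4K\Gamma^2)$ and has $\|u\|\ge\nu/(2\Gamma)$.

Choose $\delta=(\nu/\Gamma)^{C_1}$ so that Lemmas 3 and 4 apply with these two bounds and $14K\Gamma^2\delta\le1/2$. Put $p=p(\delta,\delta)$. For large $C$, we have $2\varepsilon\le\delta\sqrt p$ and $5\Gamma\varepsilon/\sqrt p\le\nu/2$, and all the captures are rich with probability at least $1-\beta$.

Suppose that $u^j$ is in the ball. Put $e=u^j-\bar u$ and $\rho=\|e\|_{(j)}$. If $\rho\le\delta\sqrt p$, the proof of Theorem 2a) gives $\|e\|\le4\delta$. By Lemma 2, the capture then $(14K\delta,p)$-covers $D_1$. Since $\mathrm{Lip}_1(v)\le\Gamma^2\|v\|$ on $\mathbf V$, inequality (3.3) gives

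$$\|v\|_*\le2\Gamma\|v\|_{(j)}/\sqrt p\qquad\text{for all }v\in\mathbf V.\tag{A.7}$$

If $\rho>\delta\sqrt p$, we use $\|e\|_*\le2K\Gamma$ instead. In both cases,

$$\rho\ge\mu\|e\|_*,\qquad\mu=\delta\sqrt p/(2K\Gamma).\tag{A.8}$$

Let $\langle\cdot,\cdot\rangle_*$ be the inner product of coefficients. Expanding $J_j(\bar u)=J_j(u^j-e)$ gives

$$2\,\mathrm{Re}\langle e,v^j\rangle_*=J_j(\bar u)-\rho^2-J_j(u^j).$$

In particular, $v^j=0$ is possible only when $\rho\le\varepsilon$. If $v^j\ne0$, the Cauchy–Schwarz inequality gives $\|v^j\|_*^2\le\|v^j\|_{(j)}J_j(u^j)^{1/2}$. Thus $\alpha_j$ is finite and $\alpha_j\|v^j\|_*^2\le J_j(u^j)$. It follows that

$$\|u^{j+1}-\bar u\|_*^2\le\|e\|_*^2-\alpha_j(\rho^2-\varepsilon^2).\tag{A.9}$$

Also, $\alpha_j\ge\Gamma^{-2}$ by (4.2).

If $\rho>2\varepsilon$, then (A.8) and (A.9) reduce the squared error by the factor $1-3\mu^2/(4\Gamma^2)$. If $\rho\le2\varepsilon$, then (A.7) gives $\|e\|_*\le4\Gamma\varepsilon/\sqrt p$, and $\alpha_j\le4\Gamma^2/p$ whenever a step is taken. The new error is then at most $5\Gamma\varepsilon/\sqrt p$.

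In either case $u^{j+1}$ remains in the ball. Finally, (3.4) gives $\log(1/p)=O(\log^2(1/\delta))$, and $\log(1/p)=O(\log(1/\delta))$ when $\theta=0$. The theorem follows by induction, with $C$ sufficiently large. ∎

**Proof of Theorem 4.**
Write $|\cdot|_2$ for the root mean square norm on $\mathbb C^N$. Let $\tau$ denote any quantity of size at most $\Lambda^{O(1)}\varepsilon$, where the exponent does not depend on $C'$. Note that $M\le N\le\Lambda$.

The event used for Theorem 1 now concerns one signal, so that proof applies to all captures. With probability at least $1-\beta$, the upper density bound also gives $\max_t|x_t|\le1-\Lambda^{-C_2}$ for a constant $C_2$. We work on both events.

*Convergence.* Let $\mathcal U=\{u\in\mathbf V:\|u-\bar u\|\le\eta\}$, with $\eta$ as in the proof of Theorem 1. That proof shows that the iterates enter $\mathcal U$ by step $k_0$ and that the update maps $\mathcal U$ into itself.

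For $u\in\mathcal U$, inequality (3.2) with $\ell\to\infty$ gives $\max_t|y_t-x_t|\le\tau$. Hence all samples are retained and $z=G(y)$. Using (3.2) again, with one output as $\xi$, we see that the outputs for $u,u'\in\mathcal U$ differ by at most $K\|u-u'\|$ at every time.

Put $\Phi_yv=(v(\mathbf y_t))_t$. Richness and (A.1) give $\|v\|\le2|\Phi_xv|_2/\sqrt p$. Thus $|\Phi_xv|_2$ is a Hilbert norm on $\mathbf V$, equivalent to $\|v\|$ within a factor $\Lambda^{O(1)}$. By (A.3), $\Phi_y$ is injective, and both $\Phi_y$ and its pseudoinverse $\Phi_y^+$ have norm at most $\Lambda^{O(1)}$. By (A.1), $\Phi_y$ is $\Lambda^{O(1)}$-Lipschitz in $y$. The same is then true of $\Phi_y^+=(\Phi_y^*\Phi_y)^{-1}\Phi_y^*$ on the outputs of $\mathcal U$.

The update is

$$u\mapsto\bar u+\Phi_y^+\big((g-\bar u)(\mathbf y_t)\big)_t.$$

The vector in parentheses has size at most $\varepsilon$ and Lipschitz constant $O(\varepsilon)$ in $y$. The update is therefore $\tau$-Lipschitz on $\mathcal U$. For large $C'$, the iterates converge to its unique fixed point $u^\infty$ at the stated rate.

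*Distortion.* Let $y$ be the output for $u^\infty$, and put

$$a=\big((u^\infty-g)(\mathbf x_t)\big)_t,\qquad b=\big((u^\infty-g)(\mathbf y_t)\big)_t.$$

The normal equations say that $b$ is orthogonal to $\Phi_y\mathbf V$. We have $\mathrm{Lip}_1(u^\infty-g)\le\tau$ and $\max_t|y_t-x_t|\le K\sqrt N|a|_2$. Hence $|a-b|_2\le\tau|a|_2$. Since $\Phi_y-\Phi_x$ also has norm at most $\tau$, the component $a_\perp$ of $a$ orthogonal to $\Phi_x\mathbf V$ satisfies

$$|a-a_\perp|_2\le\tau|a|_2.\tag{A.10}$$

By (3.2), the input $G(\xi)$ produces the output $\xi$, and $G$ has a $K$-Lipschitz inverse in the maximum norm. Thus $R=DG(x)^{-1}$ exists, and $R$ and $R^{-1}$ have norm at most $\Lambda^{O(1)}$.

Consider any $v\in\mathbf V$ with $\Delta(v)\le\Delta(u^\infty)$. Its output $y^v$ is within $\tau$ of $x$ at every time. Hence

$$a_v:=\Phi_xv-G(x)=G(y^v)-G(x),$$

and Taylor's theorem gives $|Ra_v|_2=(1\pm\tau)\Delta(v)$. Taking $v=u^\infty$ and using (A.10), we get $\Delta(u^\infty)\le(1+\tau)|Ra_\perp|_2$.

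For every such $v$, the difference $a_v-a_\perp$ lies in $\Phi_x\mathbf V$. Therefore

$$|a_\perp|_2^2=\mathrm{Re}\langle a_v,a_\perp\rangle\le|Ra_v|_2\,|R^{-T}a_\perp|_2.$$

The Kantorovich inequality [16], applied to $R^TR$, states that

$$|Ra_\perp|_2\,|R^{-T}a_\perp|_2\le\tfrac12(\kappa+\kappa^{-1})|a_\perp|_2^2.$$

Together these give $|Ra_\perp|_2\le\frac12(\kappa+\kappa^{-1})|Ra_v|_2$, which proves (5.1). ∎
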